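# A Canonical Single-Copy Protocol for Spectral Tasks Below the Tomography Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With collective measurements, weak Schur sampling is optimal for every question about the spectrum of a quantum state. We prove a counterpart for single-copy measurements below the threshold at which tomography starts to resolve eigenvectors. Fix $\delta>0$, let $d$ be large and $n\ge d\log^2 d$, and suppose $\|\rho-I/d\|_\infty\le d^{-\delta}\sqrt{d/n}$. This covers all states with $\|\rho\|_\infty\le 2/d$ when $n\le d^{3-2\delta}$.

We give one two-round protocol that uses $O(n)$ copies and matches, to any fixed error, every adaptive $n$-copy protocol on every spectral task for such states. Its first round estimates the purity. Its second round performs tomography in random blocks whose size is set by that estimate. In the same regime, an explicit distance between moments determines, up to constant factors in $n$, which pairs of spectra can be distinguished.

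We also determine the value of adaptivity. For states with $\|\rho\|_\infty\le2/d$ and $d\log^2d\le n\le d^{3-2\delta}$, the largest factor it saves on any spectral task is $\Theta(\log(2+n/d^2))$. The saving becomes polynomial once $n$ exceeds $d^3$ by a small power of $d$.

## 1 Introduction

Purity, entropy, rank and distance from the maximally mixed state depend only on the eigenvalues of a state. If all copies can be measured jointly, the choice of measurement for such quantities is settled: weak Schur sampling followed by classical processing is always optimal [MdW16, Lemma 20]. With *incoherent*, or *single-copy*, measurements, each copy is measured on its own, possibly in a way that depends on earlier outcomes. In this model, optimal protocols have been found one problem at a time.

Lee and Wadhwa [LW26] recently solved the case of purity. For relative error $\varepsilon$, non-adaptive protocols need $\Theta(d/\varepsilon^2+d^{3/2}/\varepsilon)$ copies, and adaptivity improves this exactly when $\varepsilon=o(1/d)$. Their transition occurs at $n\approx d^3$ copies, a number that has nothing specific to do with purity. Single-copy tomography has operator-norm error about $\sqrt{d/n}$, so $d^3$ is where it begins to resolve eigenvectors of a state with eigenvalues of order $1/d$. This suggests a principle for all problems of the following kind.

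**Definition 1.1 (Spectral task).** A spectral task consists of a unitarily invariant set of states and, for each of them, a set of correct answers that depends only on its spectrum. A protocol solves the task if it answers correctly with probability at least $2/3$ on every state in the set.

> **Question 1.** *Below the tomography threshold, is one single-copy protocol optimal for all spectral tasks?*

> **Question 2.** *How much can adaptivity save there?*

### 1.1 Our results

Throughout, $\delta\in(0,1/2]$ and $\varepsilon\in(0,1)$ are fixed, $d$ is sufficiently large in terms of them, and $n\ge d\log^2d$. Implicit constants may depend on $\delta$ and $\varepsilon$. We write $\|\cdot\|$ for the operator norm. The states below the threshold are
$$\mathcal S=\mathcal S_{n,\delta}=\bigl\{\rho:\ \|\rho-I/d\|\le d^{-\delta}\sqrt{d/n}\bigr\}.$$
They need not have full rank.

For a given protocol, let $Q_\rho$ be the law of its transcript on copies of $U\rho U^\dagger$, where the Haar-random unitary $U$ is drawn once. Let $\mathrm{Adv}_n(\rho,\sigma)$ be the supremum of $d_{\rm TV}(Q_\rho,Q_\sigma)$ over adaptive single-copy protocols that use $n$ copies.

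**Theorem 1.2 (Canonical protocol).** There is a two-round single-copy protocol that uses $O(n)$ copies of an unknown $\rho\in\mathcal S$ and outputs a description of a state $\hat\rho$ such that, with probability at least $1-\varepsilon$,
$$\mathrm{Adv}_n(\rho,\hat\rho)\le\varepsilon .$$
Consequently, if an adaptive $n$-copy protocol succeeds with probability $p$ on a spectral task whose states lie in $\mathcal S$, then classical processing of $\hat\rho$ succeeds with probability at least $p-2\varepsilon$.

The task may be chosen after the measurements are made. The theorem rests on a description of what adaptive protocols can distinguish. Set $K=\lceil40/\delta\rceil$ and
$$p_k(\rho)=(n/d)^{k/2}\operatorname{tr}(\rho-I/d)^k,$$
$$D_n(\rho,\sigma)=\sqrt{\frac{d}{1+\max\{p_2(\rho),p_2(\sigma)\}}}\ \sum_{k=2}^K|p_k(\rho)-p_k(\sigma)|.$$

**Theorem 1.3 (Distinguishing two spectra).** Let $\rho,\sigma\in\mathcal S$.

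1. $\mathrm{Adv}_n(\rho,\sigma)\le C_\delta D_n(\rho,\sigma)+1/d$.
2. If $D_n(\rho,\sigma)\ge\varepsilon$, a non-adaptive protocol distinguishes the two spectra with $O(n)$ copies.

For example, suppose the eigenvalues of $d\rho$ and $d\sigma$ have two fixed empirical distributions whose moments first differ at order $k\ge3$. For $n\le d^3$ we then have $D_n\asymp d^{3/2}(n/d^3)^{k/2}/\sqrt{1+n/d^2}$, provided $K\ge k$. So the copy complexity of distinguishing them is $\Theta(d^{3-2/(k-1)})$, with or without adaptivity. The moment estimator of [PTTW26] uses $O(d^{3-2/k})$ copies, which is polynomially more.

For Question 2, let $\mathcal W=\{\rho:\|\rho\|\le2/d\}$. This set lies in $\mathcal S$ when $n\le d^{3-2\delta}$.

**Theorem 1.4 (The value of adaptivity).**

1. The guarantee of Theorem 1.2 can be achieved non-adaptively with $O(n\log d)$ copies. If $\rho\in\mathcal W$ and $n\le d^{3-2\delta}$, then $O(n\log(2+n/d^2))$ copies suffice.
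2. For $Cd^2\le n\le d^{3-2\delta}$, where $C$ is an absolute constant, some spectral task on $\mathcal W$ has adaptive complexity $O(n)$ and non-adaptive complexity $\Omega(n\log(n/d^2))$.
3. For $d^3\le n\le d^{7/2}$, some spectral task on $\mathcal W$ has adaptive complexity $O(n)$ and non-adaptive complexity $\Omega(n^2/d^3)$.

Part 3 is the separation of [LW26], transferred to $\mathcal W$. It shows that the exponent $3$ in part 1 cannot be raised. Some lower bound on $n$ is also needed: Liu [Liu26] gives a polynomial separation at $n\asymp d^{2/3}$, where $\mathcal S$ contains every state if $\delta<1/6$. We do not treat budgets within a factor $d^{o(1)}$ of the threshold, and we make no claim about classical running time.

### 1.2 Technical overview

#### 1.2.1 Our estimator

We cut a random basis into blocks of size $m$ and run tomography inside every block. Larger blocks reveal more about higher moments, but each is measured less accurately. At $m\asymp1+p_2(\rho)$, the measurement noise in a block is comparable to the fluctuation caused by choosing the block at random. This one choice estimates every $p_k$ to within $O(\sqrt{m/d})$. The only use of adaptivity is to find $m$.

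#### 1.2.2 Lower bound ideas

**Reduction to Gaussian queries.** Following [LW26], we replace measurements by noisy linear queries to a hidden matrix. We keep one more feature of the quantum problem: since a POVM sums to the identity, the queries cannot concentrate on any direction.

**Removing adaptivity.** The analysis in [LW26] needs a Gaussian prior, whereas ours is uniform on an arbitrary unitary orbit. Integration by parts expresses the score approximately as $\mathbb E_TF(x)$. Here $\mathbb E_T$ conditions on the transcript, $F$ is a polynomial, and $x$ is a complexified noise matrix. For every adaptive strategy $\mathbb EF(x)^2=0$. The Fisher information is therefore essentially the average of $(\mathbb E_TF)^2-\mathbb E_TF^2$, which we can bound one transcript at a time.

**Reducing the variance.** Bounding this expression by the variance of $F(x)$ would lose the factor $1+p_2$. However, it involves only holomorphic moments of $x$. We run a complex diffusion that nearly preserves these moments and reduces the Poincaré constant by that factor. The diffusion can be controlled because, below the threshold, the posterior of $U$ is close to a positively curved measure.

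**Connecting two spectra.** Finally, we integrate along a path of spectra on which the moments vary by only a constant times their endpoint differences.

### 1.3 Related work

**Canonical testers.** Valiant [Val11] gave a nearly optimal canonical tester for symmetric properties of distributions under a continuity assumption. Theorem 1.2 has a similar aim. It needs no continuity and loses only a constant factor, but it restricts the state.

**Incoherent estimation.** Tight single-copy bounds are known for mixedness testing [CHLL22], purity [LW26], and moments at constant additive error [Liu26]. Liu's lower bound is close to ours in spirit: it differentiates the transcript law along a moment-preserving path. It concerns a bounded number of spikes and $n<d$, while we treat all pairs in $\mathcal S$. Spectrum estimation is studied in [PTTW26, BST26], and [BST26] asks whether its single-copy rate requires adaptivity. At constant error that rate is within logarithmic factors of $d^3$, outside our range.

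**Tools.** Our integration by parts is the Schwinger–Dyson equation on the unitary group, as in [CGM09]. Complex Langevin dynamics is due to Parisi and Klauder; see [Par83], and [ASS10] for the role of holomorphy in its justification. Lemma 6.3 is a dimension-free quantitative form of the connectedness of Vandermonde varieties, studied by Arnold, Givental and Kostov [Kos89]. Lemma 6.5 is a simple case of matrix concentration from Poincaré inequalities [HT21].

## 2 Preliminaries

Put $\gamma=d^{-\delta}$ and $L=d^{\delta/2}$, so that $(\gamma L)^K\le d^{-20}$. Put $z=\sqrt{n/d^3}$ and
$$A_\rho=z(d\rho-I).$$
Then $p_k(\rho)=\operatorname{tr}A_\rho^k$, and $\rho\in\mathcal S$ means $\|A_\rho\|\le\gamma$. In particular $1+p_2\le2\gamma^2d$ on $\mathcal S$.

We write $\tau$ for the normalized trace and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The space $\mathbb H$ consists of traceless Hermitian matrices, $\mathbb H_{\mathbb C}$ is its complexification, and $\langle X,Y\rangle=\operatorname{tr}XY$ is bilinear. A quantity is *polynomial* if it is at most $d^{O(1)}$, and *negligible* if it is $O(d^{-c})$ for every fixed $c$. These bounds are uniform in $n$, the state and the protocol.

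A random variable satisfies $\mathrm{PI}(c)$ if $\operatorname{Var}f\le c\,\mathbb E|\nabla f|^2$ for all smooth $f$. We use the following standard properties [BGL14]:

- Standard Gaussian vectors satisfy $\mathrm{PI}(1)$, as does Brownian motion with the Cameron–Martin norm.
- Products preserve the inequality, and an $\ell$-Lipschitz image satisfies $\mathrm{PI}(c\ell^2)$.
- Under $\mathrm{PI}(c)$, a centered $1$-Lipschitz function has $L^p$ norm $O(p\sqrt c)$.

**Fact 2.1 (Brascamp–Lieb inequality; see [KM17]).** The group $SU(d)$ with the Hilbert–Schmidt metric has Ricci curvature $d/2$. If $V$ is smooth and $\mathsf H=\frac d2I+\nabla^2V\succ0$, then under the probability measure proportional to $e^{-V}$,
$$\operatorname{Var}f\le\mathbb E\langle\nabla f,\mathsf H^{-1}\nabla f\rangle .$$

**Fact 2.2 ([Tro11]).** For an adapted sequence of Hermitian matrices $X_t$ with finite exponential moments,
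$$\mathbb E\,\tau\exp\Bigl(\sum_tX_t-\sum_t\log\mathbb E_{t-1}e^{X_t}\Bigr)\le1 .$$

A *Gaussian query* $a\in\mathbb H$ to a hidden matrix $A\in\mathbb H$ returns $\langle a,A\rangle+Z$, with fresh $Z\sim\mathcal N(0,1)$.

## 3 Non-adaptive estimator

**Proposition 3.1.** There is a constant $m_0$ with the following property. Let $\rho\in\mathcal S$, and let $m$ be a given integer with $\max\{m_0,1+p_2(\rho)\}\le m\le d$. Non-adaptive measurements on $Kn$ copies give unbiased estimates of $p_2,\dots,p_K$, each with variance $O(m/d)$.

*Proof of Theorem 1.3(2).* Choose $m\asymp1+\max\{p_2(\rho),p_2(\sigma)\}$ admissible for both states. Some $p_k$ differs between them by $\Omega(\sqrt{m/d})$. Average a constant number of estimates of it and apply Chebyshev's inequality. ∎

We now describe the estimator. Draw a Haar-random basis and form $q=\lfloor d/m\rfloor$ disjoint blocks of $m$ basis vectors. Let $M_b$ denote the compression of a matrix $M$ to block $b$. On each copy, measure which block it lies in, and then apply the uniform POVM of that block. On outcome $(b,\psi)$, set $Y_b=(m+1)\psi\psi^\dagger-I_m$ and set the other $Y_{b'}$ to zero. If the copy lies in no block, all are zero.

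Given the basis, the moments of the uniform POVM [LW26, Section 2] yield
$$\mathbb EY_b=\rho_b,\qquad \mathbb EY_b^2\preceq2m\operatorname{tr}(\rho_b)I,\qquad \mathbb E|\operatorname{tr}\Gamma Y_b|^2\le C\operatorname{tr}(\rho_b)\|\Gamma\|_2^2. \tag{3.1}$$

Write $A=A_\rho$ and define
$$X_b=\tfrac dmA_b,\qquad X_b'=\tfrac dm(A^2)_b,\qquad t_b=\tfrac dm\operatorname{tr}\rho_b .$$
The average $\bar Y_b$ over a batch of $n$ copies gives the unbiased estimate $\hat X_b=\frac dm\sqrt{n/d}\,(\bar Y_b-I/d)$ of $X_b$. We take $K$ batches in the same basis.

For $\pi\in S_k$, let $\tau_\pi(M_1,\dots,M_k)$ be the product of normalized traces along the cycles of $\pi$. Define $\operatorname{tr}_\pi$ in the same way with ordinary traces.

**Lemma 3.2.** Under the assumptions of Proposition 3.1:

1. For $k\le K$ there are real coefficients $c_\pi=O(1)$, depending only on $k,m,d$, with $p_k=m\sum_{\pi\in S_k}c_\pi\,\mathbb E\tau_\pi(X_b,\dots,X_b)$.
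2. For every fixed $j$, the quantities $t_b^j$, $\tau(X_b^{2j})$, $\tau(X_b'^{\,2j})$ and $\tau(\hat X_b^{2j})$ have expectation $O(1)$.

*Proof of Proposition 3.1.* Let $\phi=m\sum_\pi c_\pi\tau_\pi$ and
$$\Sigma=\operatorname{Re}\sum_b\phi(\hat X_b^{(1)},\dots,\hat X_b^{(k)}).$$
Then $\Sigma/q$ is unbiased, so it suffices to show $\operatorname{Var}\Sigma=O(q)$.

As a function of batch $j$, the sum has the form $\sum_b\operatorname{tr}(\Gamma_b\hat X_b^{(j)})$. Here $\Gamma_b$ is a bounded combination of words in the other $\hat X_b^{(l)}$, multiplied by normalized traces of such words. By Hölder's inequality and Lemma 3.2, all fixed normalized moments of $\Gamma_b$ are $O(1)$ in expectation.

At most one $Y_b$ is nonzero on each copy. By (3.1), the variance over batch $j$ is therefore at most
$$\frac{Cd}{m^2}\sum_b\operatorname{tr}(\rho_b)\|\Gamma_b\|_2^2=C\sum_bt_b\,\tau(\Gamma_b^\dagger\Gamma_b).$$
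The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(\Sigma\mid\text{basis})=O(q)$.

The conditional mean of $\Sigma$ is $\sum_b\phi(X_b,\dots,X_b)$. Its derivative under a rotation generated by $X$ is $\frac dm\operatorname{tr}(\Gamma[X,A])$, where $\Gamma=\bigoplus_b\Gamma_b$ is Hermitian and its blocks satisfy the same moment bounds. By Fact 2.1, its variance is at most
$$\frac2d\cdot\frac{4d^2}{m^2}\,\mathbb E\|A\Gamma\|_2^2=8\sum_b\mathbb E\,\tau(X_b'\Gamma_b^2)=O(q).\qquad∎$$

*Proof of Lemma 3.2.* Let $\#\pi$ be the number of cycles of $\pi$, and let $|\pi|=k-\#\pi$ be its length in transpositions. In the center of the group algebra of $S_k$, put
$$P(M)=\sum_\pi\operatorname{tr}_\pi(M,\dots,M)\,\pi,\qquad\Omega_m=\sum_\pi m^{-|\pi|}\pi .$$
The Haar average of $(UMU^\dagger)^{\otimes k}$ represents a central element $f$, and its compression to a block represents the same element. Taking traces against permutations gives $P(M)=d^kf\Omega_d$ and $\mathbb EP(M_b)=m^kf\Omega_m$. Hence
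$$\mathbb EP(\tfrac dmM_b)=P(M)\,\Omega_m\Omega_d^{-1}. \tag{3.2}$$

Call an element *small* if its coefficient at each $\pi$ is $O(m^{-|\pi|})$. Products of small elements are small, by the triangle inequality for $|\cdot|$. The Neumann series shows that $\Omega_d^{-1}$ is small for any fixed $k$, and that $\Omega_m^{-1}$ is small for $k\le K$ and $m\ge m_0$. If $P(M)$ is multiplied by a small element, the coefficient of a $k$-cycle in the product has the form $\sum_\pi O(m^{1-\#\pi})\operatorname{tr}_\pi(M,\dots,M)$.

Solving (3.2) for $P(A)$ now proves part 1. For $M=A$ or $M=A^2$, every positive power of $M$ has trace at most $p_2\le m$ in absolute value. So (3.2) also proves part 2 for $X_b$ and $X_b'$.

The number $t_b$ is an average of terms $d\langle v|\rho|v\rangle$ with $v$ Haar-random, so $\mathbb Et_b^j\le j!$. Given the basis, $\hat X_b-X_b$ is a sum of independent centered matrices of norm at most $2$. By (3.1), their total variance is at most $2t_bI$. Fact 2.2 gives
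$$\mathbb E\,\tau\exp\Bigl(\pm\frac{\hat X_b-X_b}{2\sqrt{1+t_b}}\Bigr)=O(1),$$
which proves the remaining bound. ∎

## 4 Adaptive estimator

We derive the canonical protocol from Proposition 3.1 and Theorem 1.3(1), which is proved in Section 6. Let $\eta>0$ be a small constant.

**Algorithm 1.**

1. Measure $n$ copies in one Haar-random basis. Compute the collision estimate $\hat P$ of the purity from [LW26], and set $\hat r=1+(n/d)(\hat P-1/d)$.
2. Let $m$ be the least power of two that is at least $\max\{m_0,2\hat r\}$. Average $O(\eta^{-2})$ runs of Proposition 3.1 to obtain $\hat p_2,\dots,\hat p_K$.
3. Output any $\hat\rho\in\mathcal S$ with $|p_k(\hat\rho)-\hat p_k|\le\eta\sqrt{m/d}$ for $2\le k\le K$. If $m>d$ or no such state exists, output $I/d$.

*Proof of Theorem 1.2.* By [LW26, Proposition 3.2], $\hat P$ is unbiased with variance at most $12d/n^2+12u/n+4u^2/d$, where $u=\operatorname{tr}\rho^2-1/d$. Thus $\hat r$ has mean $r=1+p_2(\rho)$ and variance at most $12r^2/d$. With probability $1-O(1/d)$, we have $r\le m\le Cr\le d$.

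By Chebyshev's inequality, with overall probability at least $1-\varepsilon$ the state $\rho$ itself is also feasible in step 3. Then $D_n(\rho,\hat\rho)\le C_\delta\eta$. For small $\eta$, Theorem 1.3(1) gives $\mathrm{Adv}_n(\rho,\hat\rho)\le\varepsilon$.

For the consequence, simulate the given protocol classically on $U\hat\rho U^\dagger$ with $U$ Haar-random. Its output law is within $\varepsilon$ of the output law on $U\rho U^\dagger$, and this state has the same correct answers as $\rho$. ∎

*Proof of Theorem 1.4(1).* Perform step 2 in advance for every power of two up to $C\max(1+p_2)$, where the maximum is over the allowed states. Step 1 then selects which data to use. The maximum is at most $2\gamma^2d$ on $\mathcal S$ and at most $1+n/d^2$ on $\mathcal W$. ∎

## 5 Non-adaptive lower bounds

We first give a version of the simulation in [LW26] that uses exactly one query per copy. It therefore preserves non-adaptivity.

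Write a POVM as $M(\mathrm do)=d\,\omega_o\,\nu(\mathrm do)$, where $\nu$ is its outcome law on $I/d$ and each $\omega_o$ is a state. Then $\mathbb E_\nu\omega_o=I/d$. On $\rho$, the outcome has density $1+\mu_o$ with respect to $\nu$, where $\mu_o=\operatorname{tr}(\omega_oA_\rho)/z$.

**Lemma 5.1.** There are a constant $c>0$ and a function $g:\mathbb R\to[-1,1]$ for which the following procedure simulates the POVM to total variation error $O(\mathbb E_\nu|\mu_o|^K)$. Draw $o,o'\sim\nu$ independently and query $A_\rho$ with $a=(\omega_o-\omega_{o'})/(cz)$. On response $y$, output $o$ with probability $(1+g(y))/2$, and output $o'$ otherwise.

*Proof.* The Hermite polynomials are linearly independent on $[-1,1]$. So there is a function $g$ supported there, with $|g|\le1$, such that $\mathbb E[g(Z)\mathrm{He}_j(Z)]=c\,\mathbf 1_{j=1}$ for $0\le j<K$ and some $c>0$. The $K$th derivative of $u\mapsto\mathbb Eg(u+Z)$ is bounded. Hence $\mathbb Eg(u+Z)=cu+O(|u|^K)$ for all $u$.

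The conditional mean of $g(y)$ is thus $\mu_o-\mu_{o'}+O(|\mu_o|^K+|\mu_{o'}|^K)$. Without the error term, the output would have density exactly $1+\mu_o$, because $\mathbb E_\nu\mu_{o'}=0$. ∎

*Proof of Theorem 1.4(2).* The task is to estimate $\sqrt{1+p_2}$ to within $d^{-1/2}$. Steps 1 and 2 of Algorithm 1 solve it with $O(n)$ copies. Suppose a non-adaptive protocol solves it with $n'$ copies. We may assume $n'\le d^4$.

Let $h=10d^{-3/2}$, and let $s$ range over the numbers $2^j/d$ with $j\ge0$ and $s\le z/(6\sqrt d)$. There are $\Omega(\log(n/d^2))$ such scales. At each scale, compare the priors $A\sim\mathcal N(0,s^2I_{\mathbb H})$ and $A\sim\mathcal N(0,(s+h)^2I_{\mathbb H})$.

Under either prior, with probability $1-o(1)$ we have $\|A\|\le6s\sqrt d\le z$, so $(I+A/z)/d\in\mathcal W$. The target $\sqrt{1+\|A\|_2^2}$ fluctuates by $O(s)=o(d^{-1/2})$, and its typical values under the two priors differ by at least $6d^{-1/2}$. The protocol therefore distinguishes the priors with constant advantage at every scale.

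Apply Lemma 5.1 to each copy. Each $\mu_o$ is a centered Gaussian of variance at most $1/d$, so the total error is $o(1)$. The queries are independent of $A$. Let $g_i$ be the eigenvalues of their Gram matrix; then $\sum_ig_i\le2n'/(cz)^2$.

Given the queries, the responses are centered Gaussian vectors under both priors. Their relative entropy is
$$\frac12\sum_i\bigl(u_i-\log(1+u_i)\bigr)\le\frac14\sum_iu_i^2,\qquad 0\le u_i\le\frac{3hsg_i}{1+s^2g_i}.$$
By Pinsker's inequality, its expectation is $\Omega(1)$ at each scale. On the other hand, $\sum_s s^2g/(1+s^2g)^2=O(1)$ for every $g\ge0$, because the scales are dyadic. The sum of the relative entropies over all scales is thus $O(h^2\sum_ig_i)=O(n'/n)$. Hence $n'=\Omega(n\log(n/d^2))$. ∎

*Proof of Theorem 1.4(3).* The task is to estimate the purity to relative error $\alpha=d^2/n$. By [LW26, Theorem 4.1], $O(d^2/\alpha+\sqrt d/\alpha^2)=O(n)$ adaptive measurements suffice.

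For the lower bound we adapt their argument. Let $J$ be traceless with eigenvalues $\pm1$, apart from one zero if $d$ is odd. A solution distinguishes the states $(I+\theta UJU^\dagger)/d$ with $\theta=1/4$ and $\theta=1/4+10\alpha$. For a POVM independent of the Haar-random $U$, the average $\chi^2$-divergence between the two outcome laws is
$$O(\alpha^2)\,\mathbb E(\operatorname{tr}\omega_oUJU^\dagger)^2=O(\alpha^2/d).$$
Relative entropy is bounded by $\chi^2$ and is additive given $U$ and the measurement schedule. So $\Omega(d/\alpha^2)=\Omega(n^2/d^3)$ copies are needed. ∎

## 6 Adaptive lower bounds

This section proves Theorem 1.3(1).

### 6.1 Gaussian reduction

Call an adaptive protocol with Gaussian queries $a_t$ *balanced* if, for a fixed constant $\kappa$, it always satisfies
$$\sum_ta_t^2\preceq\kappa d^2I,\qquad\sum_t\langle a_t,M\rangle^2\le\kappa d^2\|M\|_2^2\quad\text{for all }M\in\mathbb H. \tag{6.1}$$

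**Lemma 6.1.** For every adaptive $n$-copy protocol there is a balanced protocol whose output on $UA_\rho U^\dagger$, with $U$ Haar-random, is within total variation distance $d^{-2}$ of $Q_\rho$ for every $\rho\in\mathcal S$.

The proof is in Appendix A. The main estimate is the following.

**Theorem 6.2.** Let $\Lambda,\dot\Lambda\in\mathbb H$ with $\|\Lambda\|\le\gamma$, and put $r=1+\operatorname{tr}\Lambda^2$. Run a balanced protocol on $U\Lambda U^\dagger$ with $U$ Haar-random. The Fisher information $\mathcal I$ of its transcript in the direction $\dot\Lambda$ satisfies
$$\sqrt{\mathcal I}\le C\sqrt{d/r}\,\sum_{l=1}^{K-1}|\operatorname{tr}\dot\Lambda\Lambda^l|+d^{-3}\|\dot\Lambda\|.$$

We will integrate this bound along the following path.

**Lemma 6.3.** Let $\lambda,\lambda'\in[-\gamma,\gamma]^d$ be sorted vectors with sum zero, and let $\Delta_j=\sum_i(\lambda_i^j-\lambda_i'^{\,j})$. There is a piecewise smooth path of zero-sum vectors from $\lambda$ to $\lambda'$ on which every coordinate is monotone and, for each $k$, the $k$th power sum has total variation at most $C_k\sum_{j\le k}|\Delta_j|$.

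*Proof.* Each unfinished coordinate $i$ has a direction and an open interval $I_i$ still to travel. Since the vectors are sorted, intervals with opposite directions are disjoint, and this persists as they shrink. Read from left to right, the intervals form $e+1$ runs of alternating direction. The number $e$ never increases, and $e\ge1$ because the sums agree.

Pick one coordinate from each run, with positions $u_0\le\dots\le u_e$, and let $\chi(t)=\prod_j(t-u_j)$. Because the directions alternate, $\chi$ has the same strict sign $\pm$ on all the chosen intervals. As a time parameter $c$ increases from zero, move $u_j$ along the root of $\pm\chi=c$ that enters its interval. Stop when some root reaches its target. Until then the roots are simple and monotone: two roots could merge only by moving toward each other, and their intervals are disjoint. At most $d$ such moves complete the path.

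The velocities are $\dot u_j=\pm1/\prod_{l\ne j}(u_j-u_l)$. For a polynomial $q$, the sum $\sum_jq(u_j)\dot u_j$ is therefore $\pm$ the divided difference $q[u_0,\dots,u_e]$. So the $k$th power sum is constant if $k\le e$, and changes at rate $O_k(1)$ otherwise.

It remains to bound the total time spent at a given value of $e$. When this phase begins, the power sums of order at most $e+1$ still have their initial values. Choose a monic $q$ of degree $e$ whose roots lie in $[-\gamma,\gamma]$ and separate the runs. The oriented integrals of $q$ over the $I_i$ all have the same sign, so
$$\sum_i\int_{I_i}|q|\le C_e\sum_{j\le e+1}|\Delta_j| .$$
The left side decreases at unit rate during the phase, since $q[u_0,\dots,u_e]=1$. Summing over $e<k$ proves the claim. ∎

Sections 6.2–6.5 prove Theorem 6.2. By homogeneity, assume $\|\dot\Lambda\|=1$. Write $A=U\Lambda U^\dagger$ and $B=U\dot\Lambda U^\dagger$, with $U\in SU(d)$.

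### 6.2 The posterior

Let $T$ be the transcript, including the protocol's randomness, and let $\mathbb E_T$ denote expectation given $T$. Write $y_t=\langle a_t,A\rangle+Z_t$ for the responses. Define an operator $G\succeq0$ on $\mathbb H$ and choose $y\in\mathbb H$ by
$$d^2G^2=\sum_ta_t\langle a_t,\cdot\rangle,\qquad dGy=\sum_ty_ta_t .$$
For an orthonormal basis $(V_i)$ of $\mathbb H$, condition (6.1) becomes
$$\sum_i(GV_i)^2\preceq\kappa I,\qquad G^2\preceq\kappa .$$
Whatever the adaptive strategy, the posterior density of $U$ is proportional to $e^{-\|\zeta\|_2^2/2}$, where $\zeta=y-dGA$. Define
$$N=G\zeta=\frac1d\sum_tZ_ta_t .$$
By Fact 2.2, for all real $\theta$,
$$\mathbb E\,\tau e^{\theta N}\le e^{\kappa\theta^2/2}. \tag{6.2}$$

Call $T$ *good* if $\Pr_T(\|N\|>L)\le e^{-L}$. By (6.2) and Markov's inequality, $T$ is good except with negligible probability. For good $T$, the matrix $Gy=N+dG^2A$ has polynomial norm, and hence so does $N$ for every $U$.

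Below, *mollification* means convolution with a product of even bump functions of width $d^{-2}$. It fixes affine maps, preserves Lipschitz bounds, and makes the second derivatives of a $1$-Lipschitz map polynomial.

**Lemma 6.4.** For good $T$, the posterior law of $(U,\zeta)$ is within negligible total variation distance of the law of a pair $(\tilde U,\tilde\zeta)$ such that $\tilde U$ satisfies $\mathrm{PI}(4/d)$, $\tilde\zeta$ satisfies $\mathrm{PI}(1)$, and $\|G\tilde\zeta\|\le3L$.

*Proof.* Let $\mathcal C$ be the convex set $\{\zeta:\|G\zeta\|\le3L\}$. The function $\frac12\|\zeta\|_2^2-\frac12\operatorname{dist}(\zeta,\mathcal C)^2$ has as its gradient the projection onto $\mathcal C$. Its mollification $H$ therefore satisfies $0\preceq\nabla^2H\preceq I$ and $\nabla H\in\mathcal C$. Near the set $\{\|G\zeta\|\le2L\}$, it equals $\frac12\|\zeta\|_2^2$ plus a constant.

Draw $\tilde U$ with density proportional to $e^{-H(\zeta(U))}$, and put $\tilde\zeta=\nabla H(\zeta(\tilde U))$. Along a geodesic $e^{tX}U$,
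$$\frac{\mathrm d^2H}{\mathrm dt^2}=\langle\dot\zeta,\nabla^2H\,\dot\zeta\rangle-d\langle G\tilde\zeta,[X,[X,A]]\rangle\ge\|\dot{\tilde\zeta}\|_2^2-12d\gamma L\|X\|_2^2 .$$
Since $\gamma L=o(1)$, the form in Fact 2.1 is at least $\frac d4\|X\|_2^2+\|\dot{\tilde\zeta}\|_2^2$. This gives both Poincaré inequalities.

Let $\alpha_1,\alpha_2,\alpha_3$ be the probabilities under $\tilde U$ that $\|N(U)\|$ lies in $[0,L]$, $(L,2L]$ and $(2L,\infty)$. On the first two sets, the new density is proportional to the posterior and $\tilde\zeta=\zeta$. Goodness gives $\alpha_1>0$ and $\alpha_2\le2e^{-L}\alpha_1$.

Take a function of $\|N\|$ that equals $1$ on the first set, equals $0$ on the third, and is linear in between. Its variance is at least $\alpha_1\alpha_3$, and its Lipschitz constant in $U$ is polynomial. The Poincaré inequality gives $\alpha_1\alpha_3\le d^{O(1)}\alpha_2$. So $\alpha_2$ and $\alpha_3$ are negligible, and the two laws are negligibly close. ∎

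**Lemma 6.5.** If a random $\xi\in\mathbb H$ satisfies $\mathrm{PI}(c)$ with $c=O(1)$, then $\mathbb E\,\tau\bigl(G(\xi-\mathbb E\xi)\bigr)^{2p}=O_p(1)$ for every positive integer $p$.

*Proof.* It suffices to treat odd $p$. Let $M=G(\xi-\xi')$, where $\xi'$ is an independent copy. Then $\mathbb EM^p=0$ by symmetry. For Hermitian $V$, diagonalizing $M$ and using Young's inequality gives $\|M^jVM^l\|_2^2\le\operatorname{tr}(V^2M^{2j+2l})$. Applying the Poincaré inequality to the entries of $M^p$ yields
$$\mathbb E\,\tau M^{2p}\le2cp^2\sum_i\mathbb E\,\tau\bigl((GV_i)^2M^{2p-2}\bigr)\le2c\kappa p^2\,\mathbb E\,\tau M^{2p-2}.$$
Hölder's and Jensen's inequalities finish the proof. ∎

Now let $W$ be an independent standard Gaussian in $\mathbb H$, and set
$$w=\zeta+iW,\qquad x=Gw .$$
For good $T$, Lemma 6.5 applied to $W$ shows that $\|x\|\le2L$ except with negligible probability, and that $\mathbb E_T\|x\|^j=O_j(L^j)$.

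Jointly with $(U,T)$, the matrix $x$ has the law of $\frac1d\sum_t(Z_t+iW_t)a_t$, with independent standard normals $W_t$. Each $Z_t+iW_t$ is rotation-invariant in $\mathbb C$ and independent of $a_t$ and the past. Averaging the last variable first, and then the earlier ones, gives
$$\mathbb Ef(x)=f(0) \tag{6.3}$$
for every holomorphic polynomial $f$ that does not depend on $T$.

### 6.3 Integration by parts

We write $\partial,\bar\partial=\frac12(\nabla_\zeta\mp i\nabla_W)$ for the complex derivatives in $w$.

**Lemma 6.6.** There is a polynomial $R_B:\mathbb H_{\mathbb C}\to\mathbb H_{\mathbb C}$, depending only on $\Lambda$ and $\dot\Lambda$, with the following properties.

1. $R_B(x)$ is the traceless part of a sum of $O(1)$ terms
$$O(1)\cdot\tau(BA^l)\prod_i\tau(A^{l_i})\cdot x^{j_0}\prod_i\tau(x^{j_i}),$$
with real coefficients, $l\ge1$, and $l+\sum l_i=j_0+\sum j_i\le K-1$.
2. Its linear term is $(1+O(d^{-2}))\,\tau(BA)\,x$.
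3. Let $T$ be good, and let $Y=Y(w)\in\mathbb H_{\mathbb C}$ be smooth with bounded derivative. Then
$$|\mathbb E_T\langle Y,B-R_B(x)\rangle|\le Cd^{-19}(\mathbb E_T\|Y\|^2)^{1/2}+d^{O(1)}(\mathbb E_T\|\bar\partial Y\|_2^2)^{1/2}.$$

The same statements hold with $A$ in place of $B$.

*Proof.* For a function $h(U,w)$, let $\partial_Xh$ be its derivative along $e^{tX}U$ with $w$ held fixed. Thus $\partial_XA=[X,A]$ and $\partial_XB=[X,B]$. Put $b=dG[X,A]$. Integration by parts in $U$ and in $W$ gives
$$\mathbb E_T[\partial_Xh+h\langle\zeta,b\rangle]=\mathbb E_T\langle b,\nabla_\zeta h\rangle,\qquad\mathbb E_T[h\langle W,b\rangle]=\mathbb E_T\langle b,\nabla_Wh\rangle .$$
Adding $i$ times the second identity to the first, we obtain
$$\mathbb E_T\bigl[\partial_Xh+d\,h\operatorname{tr}(x[X,A])\bigr]=2\,\mathbb E_T\langle b,\bar\partial h\rangle. \tag{6.4}$$
By linearity this holds for all complex matrices $X$. We apply it to polynomials $h$ in the entries of $A,B,x,Y$ that are linear in $Y$. Since $\bar\partial x=0$, the right side is then bounded by the second term in part 3. Write $\equiv$ for equality of expectations up to such errors.

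Consider products of normalized traces of words in $A,B,x,Y$. Call a trace *mixed* if it contains letters from both $\{A,B\}$ and $\{x,Y\}$. A product with a mixed trace can be written $\tau(M)P$, where $M$ starts with $x$ or $Y$ and ends with $A$ or $B$. Apply (6.4) with the matrix unit $X=E_{ab}$ and $h=d^{-2}M_{ab}P$, and sum over $a,b$:
$$0\equiv P\!\!\sum_{M=M_1\ell M_2}\!\!\bigl[\tau(M_1)\tau(\ell M_2)-\tau(M_1\ell)\tau(M_2)\bigr]+d^{-2}\partial_MP+P\,\tau(x[M,A]).$$
Here $\ell$ ranges over the occurrences of $A$ and $B$ in $M$, and $\partial_M$ replaces one such letter of $P$ by its commutator with $M$, in all possible ways.

The only term with an empty word is $-\tau(M)P$. So the identity rewrites $\tau(M)P$ as a signed sum of products, each of one of three kinds:

- it has the same letters and one more trace;
- it has the same letters and a factor $d^{-2}$;
- it has one more $x$ and one more $A$.

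Start from $\tau(YB)$. Rewrite each product until it has no mixed trace, or until it has undergone $K$ steps of the last two kinds. There are never more than $2K+2$ letters, so this ends after $O(1)$ steps.

A product that undergoes $K$ such steps is at most $\|Y\|(\gamma\|x\|+d^{-2})^K$ in absolute value. Its expectation is $O(d^{-20})(\mathbb E_T\|Y\|^2)^{1/2}$. The other products define $\tau(YR_B(x))$, and those with $l=0$ vanish because $\tau(B)=0$. This proves parts 1 and 3.

For part 2, recall that all four letters are traceless. The first step gives $\tau(YB)\equiv\tau(xYBA)-\tau(xAYB)$. Now ignore terms with a further $x$ or a factor $d^{-2}$. The first trace rewrites to $\tau(xY)\tau(BA)$. The second rewrites to $-\tau(xA)\tau(YB)$, and then to zero. ∎

Let $v=\tau(A^2)$. Since $|\tau(A^{l+1})|\le v\gamma^{l-1}$, the lemma gives
$$R_A(x)=sx+E(x),\qquad s=(1+O(d^{-2}))\,v, \tag{6.5}$$
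where the terms of $E$ have degrees $j\ge2$ and coefficients $O(v\gamma^{j-1})$. On $\{\|x\|\le10L\}$, the map $E$ is therefore $O(s\gamma L)$-Lipschitz in $\|\cdot\|_2$.

Define $F(x)=d\langle x,R_B(x)\rangle$. Part 1 and Hölder's inequality give
$$\|\nabla F(x)\|_2^2\le Cd\,\Bigl(\sum_{l=1}^{K-1}|\operatorname{tr}\dot\Lambda\Lambda^l|\Bigr)^2\bigl(1+\tau|x|^{2K}\bigr). \tag{6.6}$$
Part 1 also shows that, on $\{\|x\|\le10L\}$, we have $|F|=O(d^2)$ and both $F$ and $F^2$ are $d^4$-Lipschitz.

### 6.4 Reducing the variance

**Lemma 6.7.** For good $T$ there is a random matrix $x_*\in\mathbb H_{\mathbb C}$ such that:

1. $x_*$ satisfies $\mathrm{PI}(C/r)$;
2. $\mathbb E\,\tau|x_*|^{2K}\le C(1+\mathbb E_T\tau N^{2K})$;
3. $|\mathbb Ef(x_*)-\mathbb E_Tf(x)|\le d^{-13}$ for $f=F$ and $f=F^2$.

*Proof.* All expectations in this proof are conditional on $T$. Let $\Theta$ be the mollified projection of $\mathbb H_{\mathbb C}$ onto $\{\|x\|\le10L\}$. It is $1$-Lipschitz and is the identity on $\{\|x\|\le9L\}$. With $s$ and $E$ from (6.5), define
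$$\mathsf P=I+dsG^2,\qquad\Phi(w)=\mathsf Pw-y+dG\,E(\Theta(Gw)).$$
For a standard Brownian motion $\beta$ in $\mathbb H$, solve
$$\mathrm dw_t=-\Phi(w_t)\,\mathrm dt+i\sqrt2\,\mathrm d\beta_t,\qquad w_0=\zeta+iW,\qquad0\le t\le\log d,$$
and put $x_t=Gw_t$. Define $\tilde w_t$ and $\tilde x_t$ in the same way, starting from $\tilde\zeta+iW$. By Lemma 6.4, the two processes can be coupled to agree except with negligible probability. We take $x_*=\tilde x_{\log d}$.

The drift of $x_t$ is $-\mathsf Px_t$ plus a term of polynomial norm. Hence all fixed moments of $x_t$ and $\tilde x_t$ are polynomial. Negligible events therefore contribute negligibly to the expectations below.

*Step 1: Lipschitz bounds.* The Lipschitz constant of $E\circ\Theta$ is at most $s$. So $\Phi$ is strongly monotone with constant $1$ for the real inner product on $\mathbb H_{\mathbb C}$. If the initial point changes by $\Delta w_0$ and $\beta$ changes by $\int h$, it follows that
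$$\|\Delta w_t\|_2\le e^{-t}\|\Delta w_0\|_2+\|h\|_{L^2}. \tag{6.7}$$
Thus $\tilde w_t$ satisfies $\mathrm{PI}(2)$. Lemma 6.5, applied to its Hermitian and anti-Hermitian parts, gives
$$\mathbb E\,\tau|\tilde x_t-\mathbb E\tilde x_t|^{2p}=O_p(1). \tag{6.8}$$

When $\Delta w_0=0$, variation of constants gives
$$\Delta x_t=i\sqrt2\int_0^tGe^{-(t-u)\mathsf P}h_u\,\mathrm du-\int_0^tdG^2e^{-(t-u)\mathsf P}\,\Delta E(\Theta(x_u))\,\mathrm du .$$
The first term has norm at most $\|G^2\mathsf P^{-1}\|^{1/2}\|h\|_{L^2}$, and
$$\|G^2\mathsf P^{-1}\|\le\min\{\kappa,1/(ds)\}\le C/r .$$
For the second term, $\|dsG^2e^{-u\mathsf P}\|\le e^{-u}\min\{\kappa ds,1/u\}$, which has integral $O(\log d)$. That term is therefore at most $O(\gamma L\log d)\sup_u\|\Delta x_u\|_2$ and can be absorbed on the left. Together with (6.7), this yields
$$\|\Delta x_t\|_2\le\sqrt\kappa\,e^{-t}\|\Delta w_0\|_2+Cr^{-1/2}\|h\|_{L^2}.$$
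Taking $t=\log d$ proves part 1.

*Step 2: Confinement.* Call a time $t$ *safe* if $\|\mathbb Ex_u\|\le3L$ for all $u\le t$. Time zero is safe, since $\|\mathbb Ex_0\|\le L+1$.

Let $t$ be safe. By (6.8), for each fixed $u\le t$ we have $\|x_u\|\le5L$ except with negligible probability. Take a union bound over a time grid of sufficiently small inverse-polynomial spacing. The drift is polynomial while $\|x_u\|\le8L$, and Brownian increments have Gaussian tails. So, except with negligible probability,
$$\sup_{u\le t}\|x_u\|\le8L. \tag{6.9}$$

*Step 3: Holomorphic moments are nearly constant.* Let $f$ be $F$, $F^2$, or a complex-linear functional of norm one. For safe $t$, define
$$\psi_t(w)=\mathbb E[f(\Theta(x_t))\mid w_0=w].$$
By (6.7), $\psi_t$ is $O(d^4)$-Lipschitz. For a fixed Brownian path, the second derivatives of $f(\Theta(x_t))$ in $w_0$ are polynomial. Indeed, the second variation of the flow solves the same contracting linear equation as the first, with a polynomial source.

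On the event (6.9), the cutoff is inactive for all nearby initial points. There $f(\Theta(x_t))$ is holomorphic in $w_0$. Hence $\bar\partial\psi_t(w_0)$ and $\bar\partial\partial\psi_t(w_0)$ have negligible $L^2$ norms.

The backward Kolmogorov equation gives, with all derivatives evaluated at $w_0$,
$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(\Theta(x_t))=\mathbb E\bigl[\nabla_W\!\cdot\!\nabla_W\psi_t-\langle\Phi,\partial\psi_t\rangle-\langle\Phi^\dagger,\bar\partial\psi_t\rangle\bigr].$$
Gaussian integration by parts turns the first term into $\mathbb E\langle iW,\partial\psi_t-\bar\partial\psi_t\rangle$. Also, $\zeta=y-dGA$ implies
$$\Phi(w_0)=iW-dG\bigl(A-R_A(x)\bigr)\qquad\text{when }\|x\|\le9L .$$
The terms $\langle iW,\partial\psi_t\rangle$ cancel. Up to a negligible error, the derivative equals
$$d\,\mathbb E\langle G\partial\psi_t,\ A-R_A(x)\rangle .$$
By Lemma 6.6(3), this is $O(d^{-14})$. Integrating and removing $\Theta$, we find for safe $t$ that
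$$|\mathbb Ef(x_t)-\mathbb Ef(x_0)|=O(d^{-14}\log d). \tag{6.10}$$

For linear $f$, (6.10) shows that $\|\mathbb Ex_t\|\le L+2$ at every safe time. By continuity, all $t\le\log d$ are safe. Part 3 now follows from (6.10). Part 2 follows from (6.8), (6.10) and Jensen's inequality, because $\mathbb Ex_0=\mathbb E_TN$. ∎

### 6.5 Putting things together

*Proof of Theorem 6.2.* Differentiating the likelihood shows that the score is
$$S=\mathbb E_T\sum_tZ_t\langle a_t,B\rangle=d\,\mathbb E_T\langle x,B\rangle .$$
For good $T$, Lemma 6.6(3) with $Y=x$ gives $|S-\mathbb E_TF(x)|=O(d^{-17})$. By (6.2), $S$ and $F(x)$ have polynomial moments, so bad transcripts contribute negligibly. Hence
$$\mathcal I\le2\,\mathbb E(\mathbb E_TF)^2+d^{-10}.$$
Here $\mathbb E_TF$ is real, by the symmetry $W\mapsto-W$. Since $F(0)=0$, identity (6.3) gives $\mathbb EF^2=0$. Therefore
$$\mathbb E(\mathbb E_TF)^2=\mathbb E\bigl[(\mathbb E_TF)^2-\mathbb E_TF^2\bigr].$$
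For good $T$, Lemma 6.7 bounds the absolute value of the bracket by
$$\mathbb E|F(x_*)-\mathbb EF(x_*)|^2+O(d^{-11})\le\frac Cr\,\mathbb E\|\nabla F(x_*)\|_2^2+O(d^{-11}).$$
Apply (6.6) and Lemma 6.7(2), and average over $T$. By (6.2), $\mathbb E\,\tau N^{2K}=O(1)$, and the theorem follows. ∎

*Proof of Theorem 1.3(1).* We may assume $D_n(\rho,\sigma)\le1$. Let $r_0=1+\max\{p_2(\rho),p_2(\sigma)\}$. Connect the spectra of $A_\rho$ and $A_\sigma$ by the path of Lemma 6.3. The path stays in $[-\gamma,\gamma]^d$ and has $\ell_1$ length at most $2d$.

Along the path, $\operatorname{tr}\Lambda^2$ varies by $O(\sqrt{r_0/d})=o(1)$. So $1+\operatorname{tr}\Lambda^2\ge r_0/2$ throughout. For any balanced protocol, the total variation distance between the endpoint transcripts is at most $\frac12\int\sqrt{\mathcal I}$. By Theorem 6.2 and Lemma 6.3, this is at most
$$C\sqrt{d/r_0}\sum_{k=2}^K|p_k(\rho)-p_k(\sigma)|+d^{-2}.$$
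Lemma 6.1 transfers the bound to single-copy protocols, at an additional cost of $2d^{-2}$. ∎

## A Gaussian simulation

*Proof of Lemma 6.1.* Simulate each measurement by Lemma 5.1, and let $\omega_t,\omega_t'$ be the two candidate states drawn at step $t$.

Each candidate $\omega$ has conditional mean $I/d$ and satisfies $0\preceq\omega\preceq I$. So $\log\mathbb Ee^{\omega}\preceq2I/d$ conditionally on the past. By Fact 2.2,
$$\Pr\Bigl(\Bigl\|\sum_t(\omega_t+\omega_t')\Bigr\|>5n/d\Bigr)\le de^{-n/d},$$
which is negligible because $n\ge d\log^2d$. Stop the simulator before any query that would violate this norm bound. We have
$$(\omega-\omega')^2\preceq2(\omega+\omega'),\qquad\langle\omega-\omega',M\rangle^2\le2\operatorname{tr}\bigl((\omega+\omega')M^2\bigr).$$
The stopped protocol therefore satisfies (6.1) with $\kappa=10/c^2$.

Couple the simulated and true outcomes step by step, conditionally on $U$ and the past. By Lemma 5.1, the probability of a first disagreement at a given step is $O(\mathbb E|\mu|^K)$, where $\mu=\operatorname{tr}(\omega A)/z$ for a candidate $\omega$ and $A=UA_\rho U^\dagger$.

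If $n>d^4$, then $|\mu|\le1/z\le n^{-1/8}$. Since $K\ge80$, the total error is $O(n^{-9})$ plus the stopping probability.

Suppose $n\le d^4$. The past $T$ is the transcript of a balanced protocol, and $\omega$ is independent of $U$ given $T$. Since $|\mu|\le d$, bad transcripts contribute negligibly. It suffices to show $\mathbb E_T|\mu|^K=O(d^{-20})$ for good $T$ and any fixed state $\omega$.

The eigenvalues of $A$ lie in $[-z,\gamma]$ and have mean zero, so $v=\tau(A^2)\le\gamma z$. Lemma 6.6(3) with constant $Y$, together with (6.5), gives $\|\mathbb E_TA\|\le CvL+Cd^{-19}$. As $z\ge1/d$, we obtain $\mathbb E_T\mu=O(\gamma L)$.

Now consider
$$\xi=\sqrt{1+\mu}=\|(d\rho)^{1/2}U^\dagger\omega^{1/2}\|_2 .$$
It is Lipschitz in $U$ with constant $\|d\rho\|^{1/2}\le\sqrt{2\gamma d}$. By Lemma 6.4, $\xi-\mathbb E_T\xi$ has $L^{2K}$ norm $O(\sqrt\gamma)=O(\gamma L)$. Since $\mathbb E_T\xi^2=1+O(\gamma L)$, it follows that $\mathbb E_T\xi=1+O(\gamma L)$. Hence $\mu=\xi^2-1$ has $L^K$ norm $O(\gamma L)$, and $\mathbb E_T|\mu|^K=O(d^{-20})$. ∎
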